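\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fl}[1]{{\lfloor #1\rfloor}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{The Cost of Discrete Price Observation in Optimal Investment and Consumption with Rough and Hyper-Rough Heston Clocks}
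\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-horizon investment and consumption in the incomplete Volterra Heston model with fractional kernel and Hurst index $h\in(-\frac12,\frac12]$, for an agent who sees the price and trades only at multiples of $\Delta$. We assume relative risk aversion above one, mean reversion under the distortion measure, and a parameter condition that keeps the continuous-time portfolio inside $(0,1)$. We prove that the certainty equivalent loss is $\Delta^{\min\{2h+1,\,1/(2h+1)\}+o(1)}$. The exponent is $\frac12$ in the classical Heston model, improves as volatility becomes rougher, peaks at $h=0$, and deteriorates in the hyper-rough regime. It is attained by feeding realised variance into the continuous-time policy. For $h>0$ we find the exact leading constant and an asymptotically optimal strategy. The proof combines a branching argument, which shows that the solution of the underlying non-linear BSDE is a smooth function of past variance, with a sharp filtering estimate for the one direction that matters.
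\end{abstract}

\section{Introduction}

In a market with an integrated variance clock (IVC), prices are driven by a continuous non-decreasing process $U$, and a spot volatility need not exist. Abi Jaber, Gutekunst, Herdegen and Hobson \cite{AGHH} study the infinite-horizon investment-consumption problem in such markets. For risk aversion above one, they solve it in the Volterra Heston model for every Hurst index $h\in(-\frac12,\frac12]$. One of their arguments for the framework is statistical: accumulated variance is much easier to measure than spot variance.

Their optimal strategy, however, is a functional of the exact path of $U$. It reacts to a fractional derivative of this path, which amplifies measurement error, and it is known only implicitly through a non-linear backward stochastic differential equation (BSDE). An actual investor sees finitely many prices. It is therefore not clear whether the statistical advantage of realised variance survives optimisation, or whether roughness makes matters better or worse.

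We answer both questions for relative risk aversion $R>1$ and correlation $|\rho|<1$, under the parameter condition in Assumption~\ref{ass}. An agent who observes and trades on a grid of mesh $\Delta$, and does so optimally, loses the fraction
\[
\cL(\Delta)=\Delta^{\min\{2h+1,\ 1/(2h+1)\}+o(1)}
\]
of her wealth. For $h>0$ this reverses the familiar ordering. The usual spot variance estimators converge at rate $\Delta^{h/(2h+1)}$, which degenerates as $h\downarrow0$, whereas the exponent of the loss increases from $\frac12$ to $1$.

\subsection*{Our contributions}

The first contribution is the loss asymptotics (Theorem~\ref{main}). The lower bounds hold for all strategies based on the sampled prices. For $h>0$ we obtain the exact constant. For $h\le0$ we obtain the exact exponent, and leave open a possible subpolynomial factor.

The second contribution is a regularity theory for the BSDE of \cite{AGHH} in this model (Theorem~\ref{reg}). We encode past variance in a positive measure $\mu_t$ and show that the logarithm of the solution has bounded differences of every order in total variation. Its control process is a directional derivative. The proof uses the branching property of the clock and needs no strong solution.

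The third contribution is the estimation theory for this state. For $h>0$, the error that reaches the controls is asymptotically one-dimensional: it is the error in the semimartingale that drives the clock. Theorem~\ref{filter} identifies its asymptotic variance under the exact non-linear filter, with leverage.

\subsection*{Related literature}

Portfolio choice in Volterra Heston models, as in \cite{HW,AGHH}, is usually studied under continuous observation, which reveals the variance. The cost of infrequent trading with constant volatility was analysed by Rogers \cite{Rogers}, and with an unknown drift by B\"auerle, Urban and Veraart \cite{BUV}.

Nelson and Foster \cite{NF} found the asymptotically optimal ARCH filter for a diffusive volatility. For $h=\frac12$, the limit in Theorem~\ref{filter} is their error variance. The window length $\Delta^{1/(2h+1)}$ appears in the work of Chong, Hoffmann, Liu, Rosenbaum and Szymanski \cite{CHLRS} on estimating $h$. Damian and Frey \cite{DaFr} filter rough volatility numerically.

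We borrow several ideas. The link between Volterra square-root equations and catalytic branching comes from \cite{DF,MS,AJ}, and conditional laws were expressed through past variance in \cite{ALP,ER}. Our filtering lower bound is a van Trees inequality \cite{GL}, and its constant comes from a Wiener--Hopf computation in the spirit of \cite{YJ}. The cash reserve in Section~\ref{sec:upper} adapts the perturbation argument of Herdegen, Hobson and Jerome \cite{HHJ}.

\subsection*{Outline}

Section~\ref{sec:setting} states the problem and the main result. Section~\ref{sec:reg} treats the regularity of the optimal controls, and Section~\ref{sec:est} the estimation of the state. Section~\ref{sec:proof} proves the main result. Appendix~\ref{app} contains auxiliary proofs.

\section{Problem Setting and Main Result}\label{sec:setting}

Fix $h\in(-\frac12,\frac12]$ and set $\alpha=h+\frac12$ and $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. The market is that of \cite[Sec.~5]{AGHH}:
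\begin{equation}\label{model}
\frac{dS_t}{S_t}=r\,dt+\Lambda\,dU_t+dN_t,\qquad U_t=Y_0t+(K*A)_t,\qquad A_t=\kappa\theta t-\kappa U_t+\nu M_t.
\end{equation}
Here $M$ is a continuous local martingale with $\langle M\rangle=U$, and $N=\rho M+\bar\rho W^\perp_U$, where $\bar\rho=\sqrt{1-\rho^2}$ and $W^\perp$ is a Brownian motion independent of $M$. The filtration $(\cF_t)$ is generated by $(M,N)$. The parameters are known and satisfy $Y_0,r,\kappa,\theta,\nu>0$ and $|\rho|<1$. If $h>0$, then $dU_t=Y_t\,dt$ with $Y_t=Y_0+\int_0^tK(t-s)\,dA_s$.

An admissible strategy consists of progressively measurable fractions of wealth $\Pi$ (invested) and $\Xi\ge0$ (consumed) with $\int_0^t\Xi\,ds+\int_0^t\Pi^2dU<\infty$ for all $t$. Wealth and consumption satisfy
\[
dX/X=(r-\Xi)\,dt+\Pi(\Lambda\,dU+dN),\qquad X_0=1,\qquad c=\Xi X.
\]
The agent has impatience rate $\delta>0$ and relative risk aversion $R>1$. She therefore minimises the cost $J=\E\int_0^\infty e^{-\delta t}c_t^{1-R}dt$. Put
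\begin{gather*}
R_\rho=\bar\rho^2R+\rho^2,\qquad q=1-\frac1{R_\rho}\in(0,1),\qquad \tilde\kappa=\kappa+\frac{R-1}{R}\rho\Lambda\nu,\\
\eta_0=\frac{\delta+(R-1)r}{R},\qquad \eta_1=\frac{R-1}{2R^2}\Lambda^2,\qquad H_t=\eta_0t+\eta_1U_t.
\end{gather*}
The distortion measure $\Q$ has density process $\mathcal E(\frac{1-R}{R}\rho\Lambda M)$. Under $\Q$, the process $\tilde M=M+\frac{R-1}R\rho\Lambda U$ is a martingale, and $A_t=\kappa\theta t-\tilde\kappa U_t+\nu\tilde M_t$.

We use the following facts from \cite[Lem.~3.1, Thms.~3.4, 3.10 and 5.3]{AGHH}. The Picard iterates of
\begin{equation}\label{bsde}
F_t=\E^\Q\Big[\int_t^\infty R_\rho e^{-R_\rho(H_s-H_t)}F_s^q\,ds\Bigm|\cF_t\Big],
\end{equation}
started from the constant $\eta_0^{-R_\rho}$, decrease to a continuous solution $F$. It satisfies
\begin{equation}\label{Ffacts}
dF=-R_\rho F^qdt+R_\rho F\,dH+Z^Fd\tilde M,\qquad F_t^{1/R_\rho}\ge\E^\Q\Big[\int_t^\infty e^{-(H_s-H_t)}ds\Bigm|\cF_t\Big].
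\end{equation}
The minimal cost is $J_*=F_0^{R/R_\rho}$, and it is attained by
\[
\hat\Xi=F^{-1/R_\rho},\qquad \hat\Pi=\frac\Lambda R+\frac{\rho}{R_\rho}\frac{Z^F}{F}.
\]
For any strategy we write $\Gamma_t=e^{-\delta t}X_t^{1-R}F_t^{R/R_\rho}$. Hats refer to the optimal strategy.

\begin{assumption}\label{ass}
We have $\tilde\kappa>0$, and both $\Lambda/R$ and $\Lambda/R-\rho\nu\eta_1/\tilde\kappa$ lie in $(0,1)$.
\end{assumption}

This assumption is in force throughout. We shall see that $\hat\Pi$ lies between these two numbers. Some condition of this kind is needed, because an agent who trades discretely risks insolvency if she borrows or sells short. For the parameters of \cite[Sec.~5.4]{AGHH}, $\tilde\kappa=0.195$ and the two numbers are $0.5$ and about $0.635$.

For $\Delta\in(0,1)$, let $\fl t$ be the largest multiple of $\Delta$ not exceeding $t$, and let $\cO_t=\sigma(S_{k\Delta}:k\Delta\le t)$.

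\begin{definition}
A \emph{$\Delta$-strategy} is an admissible strategy with a positive cash position and a non-negative number of shares that is constant on each period $[k\Delta,(k+1)\Delta)$, such that the number of shares and $c$ are $(\cO_t)$-progressively measurable. Let $J_\Delta$ be the infimum of $J$ over $\Delta$-strategies. The \emph{loss} is
\[
\cL(\Delta)=1-(J_*/J_\Delta)^{1/(R-1)}.
\]
\end{definition}

Thus $\cL(\Delta)$ is the fraction of initial wealth that the agent would pay to observe and trade continuously. For $h>0$ define
\begin{equation}\label{lag}
\lambda(v)=\frac{1-\rho^2}{\sin\frac{\pi}{2h+1}}\Big(\frac{2v}{\nu^2(1-\rho^2)}\Big)^{\frac1{2h+1}},\qquad v\ge0.
\end{equation}

\begin{theorem}\label{main}
Let $R>1$ and $|\rho|<1$, and suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[(i)]
\item If $h\in(0,\frac12]$, then
\[
\lim_{\Delta\to0}\frac{\cL(\Delta)}{\Delta^{1/(2h+1)}}=\frac R2\,\E\int_0^\infty\frac{\hat\Gamma_t}{J_*}\,\lambda(Y_t)\big(Y_t\,d[\hat\Pi]_t+\hat\Xi_t\,d[\log\hat\Xi]_t\big)\in(0,\infty).
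\]
\item If $h\in(-\frac12,0]$, then for every $\epsilon>0$ there are $c,C>0$ such that, for all small $\Delta$,
\[
c\,\Delta^{2h+1}\le\cL(\Delta)\le C\Delta^{2h+1-\epsilon}.
\]
\end{enumerate}
The plug-in strategy of Section~\ref{sec:upper} attains the limit in (i) when it is based on the posterior mean of the state. When it is based on realised variance, its loss is $O(\Delta^{1/(2h+1)})$ in case (i) and satisfies the upper bound in case (ii).
\end{theorem}

The quadratic variations in (i) exist by Theorem~\ref{reg}. Formally, the limit is the cost of applying the continuous-time controls with a delay of $\lambda(Y_t)\Delta^{1/(2h+1)}$.

\begin{remark}
The two exponents have different causes. Suppose that $\cO_t$ is replaced by the full information $\cF_{\fl t}$. For $h>0$, the proof of the upper bound then gives a loss of $O(\Delta)$, so the leading term in (i) is purely a cost of information. The proof of the lower bound in (ii) is unchanged, so discrete trading alone forces that exponent.
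\end{remark}

Below, $\|\cdot\|_p$ is the $L^p(\mathbb P)$-norm, with $p<\infty$ arbitrary unless stated otherwise, and $\|\cdot\|$ is the $L^2$-norm in time. We write $C_t$ for a bound of the form $C(1+t)^C$. Constants may depend on $p$ and on H\"older exponents, but never on $\Delta$. We set
\[
x_t=\log(S_t/S_0)-rt=(\Lambda-\tfrac12)U_t+N_t,\qquad y_t=x_t-x_{\fl t}.
\]

\section{The Optimal Controls as Functions of Past Variance}\label{sec:reg}

Extend the clock by $U_t=Y_0t$ for $t<0$. For $\alpha<1$ let $L(t)=t^{-\alpha}/\Gamma(1-\alpha)$, so that $K*L=1$. The \emph{state} is the measure on $\R_+=[0,\infty)$ given by
\begin{equation}\label{state}
\mu_t(da)=\begin{cases}\big(\kappa\theta+\int_{-\infty}^t|L'(t-u+a)|\,dU_u\big)\,da,&\alpha<1,\\[2pt] \kappa\theta\,da+Y_t\delta_0(da),&\alpha=1.\end{cases}
\end{equation}
For a signed measure $\sigma$, let $|\sigma|$ be its total variation and $|\sigma|_a$ its total variation on $(a,\infty)$. Let $\cM_0$ be the set of finite positive measures, and $\cM$ the set of positive measures $\mu$ with $|\mu-\mu_0|<\infty$. If $\alpha=1$, we require in addition that $\sigma\in\cM_0$ and $\mu-\mu_0$ be multiples of $\delta_0$.

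For $f:\cM\to\R$ and $\sigma\in\cM_0$, put $\nabla_\sigma f(\mu)=f(\mu+\sigma)-f(\mu)$ and
\[
[f]_n=\sup_{\mu,\sigma_1,\dots,\sigma_n}\frac{|\nabla_{\sigma_1}\cdots\nabla_{\sigma_n}f(\mu)|}{|\sigma_1|\cdots|\sigma_n|},\qquad f'(\mu)=\lim_{s\downarrow0}\frac{\nabla_{s\delta_0}f(\mu)}{s}.
\]
Passing through $\mu\vee\mu'$ shows that $[f]_1$ is the Lipschitz constant of $f$ in total variation.

\begin{theorem}\label{reg}
There is $\ell:\cM\to\R$ with $[\ell]_n<\infty$ for all $n\ge1$ and $-R_\rho\eta_1/\tilde\kappa\le\ell'<0$, such that $\log F_t=\ell(\mu_t)$ and, $dU$-a.e., $Z^F_t/F_t=\nu\ell'(\mu_t)$. Hence we may take
\[
\hat\Pi_t=\pi(\mu_t),\quad \hat\Xi_t=\xi(\mu_t),\qquad\text{where}\qquad \pi=\frac\Lambda R+\frac{\rho\nu}{R_\rho}\ell',\quad \xi=e^{-\ell/R_\rho}.
\]
Moreover, $\eta_0\le\hat\Xi_t\le C(1+|\mu_t-\mu_0|)^{1/\alpha}$. For $f\in\{\ell,\ell'\}$, $a>0$ and signed $\sigma$ with $\mu,\mu+\sigma\in\cM$,
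\begin{equation}\label{taylor}
|f(\mu+\sigma)-f(\mu)-f'(\mu)\sigma(\R_+)|\le C|\sigma|^2+\omega_\mu(a)|\sigma|+C|\sigma|_a,
\end{equation}
where $\omega_\mu(a)\to0$ as $a\to0$, uniformly on compact subsets of $\cM$. Along uniform partitions, $f(\mu_t)$ has quadratic variation $\int\nu^2f'(\mu_t)^2dU_t$.
\end{theorem}

We prove the theorem at the end of the section, after recording the branching structure and some path estimates.

For $\mu\in\cM\cup\cM_0$, a \emph{clock with input $\mu$} is a continuous non-decreasing weak solution of
\[
U=K*\big(\mu[0,\cdot)+Z\big),\qquad Z=-\tilde\kappa U+\nu\tilde M,\qquad\langle\tilde M\rangle=U.
\]
By \cite[Thms.~2.8, 2.13, Rems.~2.9, 2.14]{AJ}, it exists, it is unique in law, and its law depends continuously on the function $K*\mu[0,\cdot)$ under locally uniform convergence. The same holds for the pair $(U,Z)$, since $U$ determines $Z$ and tightness of the brackets gives tightness of the martingales. The state of this clock at time $t$ is
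\[
\mu(t+da)+\Big(\int_0^t|L'(t-u+a)|\,dU_u\Big)da\quad(\alpha<1),\qquad \mu+\big(\mu(0,t)+Z_t\big)\delta_0\quad(\alpha=1).
\]
For $\alpha<1$, convolution with $L$ turns the equation into
\begin{equation}\label{inv}
\int_0^tL(t-u)\,dU_u=\mu[0,t)+Z_t.
\end{equation}
This holds for every $t$, because $Z$ is H\"older continuous and so $K*Z$ has a H\"older exponent above $\alpha$. The following properties are now direct, and classical if $\alpha=1$.
\begin{enumerate}[(B1)]
\item Under $\Q$, the market clock has input $\mu_0$ and state \eqref{state}.
\item Given the past up to $t$, the clock $U_{t+\cdot}-U_t$ has the state at $t$ as its input. (Subtract \eqref{inv} at $t$ from \eqref{inv} at $t+s$.)
\item A sum of independent clocks is a clock. Inputs and states add.
\item If the input is $\sigma\in\cM_0$, the state $\sigma_t$ satisfies $|\sigma_t|+\tilde\kappa U_t=|\sigma|+\nu\tilde M_t$.
\end{enumerate}
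For the market clock, \eqref{inv} (or $Y\ge0$ if $\alpha=1$) also gives
\begin{equation}\label{mass}
(\mu_t-\mu_0)(\R_+)=A_t,\qquad \nu M_t-\kappa U_t\ge-C(1+t).
\end{equation}

Let $\alpha<1$, and let $\mu,\mu'$ be built by \eqref{state} from two past trajectories. Let $D(w)$ be the difference between the variances that they accumulate over their last $w$ units of time. After integration by parts, $\mu-\mu'$ has density $\int_0^\infty L''(w+a)D(w)\,dw$. Therefore
\begin{equation}\label{key}
|\mu-\mu'|_a\le C\int_0^\infty(w+a)^{-1-\alpha}|D(w)|\,dw,\qquad a\ge0,
\end{equation}
and $a=0$ bounds $|\mu-\mu'|$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{paths}
Let $0\le s\le t$.
\begin{enumerate}[(a)]
\item For $\gamma<\min\{1,2\alpha\}$, the $\gamma$-H\"older norm of $U$ and the $\frac\gamma2$-H\"older norm of $x$ on $[0,t]$ have $L^p$-norm at most $C_t$.
\item If $h>0$, then $\|Y_t\|_p\le C_t$, $\|Y_t-Y_s\|_p\le C_t(t-s)^h$, and $\|\int_0^tf\,dA\|_p\le C_t\|f\|$ for deterministic $f$.
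\item The $\gamma$-H\"older norm of $\mu$ on $[0,t]$, in total variation, has $L^p$-norm at most $C_t$ for $\gamma<\min\{\alpha,1-\alpha\}$ if $\alpha<1$, and for $\gamma<\frac12$ if $\alpha=1$.
\item If $h>0$, then $\|\,|\mu_t-\mu_s|\,\|_p\le C_t\sqrt{t-s}$. For every $h$, this holds for $p=2$ on the event $\{U_t\le n\}$, with a constant depending on $n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{reg}]
\textbf{Step 1: First differences.} Set $\ell_0=-R_\rho\log\eta_0$ and
\[
e^{\ell_{j+1}(\mu)}=\E^\mu\int_0^\infty R_\rho\exp\big(-R_\rho H_t+q\ell_j(\mu_t)\big)\,dt,
\]
where, in Steps 1 to 3, $H$ and $\mu_t$ belong to a clock with input $\mu$. The sequence $\ell_j$ decreases. By (B1) and (B2), $e^{\ell_j}$ evaluated at the market state is the $j$th Picard iterate of \eqref{bsde}.

Take further independent clocks $U^i$ with inputs $\sigma_i\in\cM_0$ and states $\sigma^i_t$, $i=1,\dots,n$. Let $\mathbf E$ denote integration over all clocks and over $t$, with the normalised weight $\exp(-R_\rho H_t+q\ell_j(\mu_t))$. By (B3), for $I\subset\{1,\dots,n\}$,
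\begin{equation}\label{rec}
\begin{gathered}
\ell_{j+1}\Big(\mu+\sum_{i\in I}\sigma_i\Big)-\ell_{j+1}(\mu)=\log\mathbf E\,e^{g(I)},\\
g(I)=-R_\rho\eta_1\sum_{i\in I}U^i_t+q\Big(\ell_j\Big(\mu_t+\sum_{i\in I}\sigma^i_t\Big)-\ell_j(\mu_t)\Big).
\end{gathered}
\end{equation}
Put $w_i=|\sigma^i_t|+\tilde\kappa U^i_t$. Given $t$, these variables are independent, and by (B4) the mean of $w_i$ is at most $|\sigma_i|$. Hence
\begin{equation}\label{prod}
\mathbf E\prod_{i\in I}w_i\le\prod_{i\in I}|\sigma_i|.
\end{equation}
Let $c_0=R_\rho\eta_1/\tilde\kappa$. If $-c_0|\sigma|\le\nabla_\sigma\ell_j\le0$ for all $\sigma$, then $-c_0\sum_Iw_i\le g(I)\le0$, and Jensen's inequality gives the same bounds for $\ell_{j+1}$. So they hold for all $j$. Since $\ell_j(\mu_0)\downarrow\log F_0$, the limit $\ell=\lim\ell_j$ is finite and Lipschitz. It satisfies \eqref{rec} with $\ell$ in place of $\ell_j$ and $\ell_{j+1}$, and it equals $\log F$ along the market state.

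\textbf{Step 2: Higher differences.} Regard $g$ as a function on $\{0,1\}^n$, and write $\nabla_I$ for the mixed difference in the coordinates in $I$. Extend $g$ multilinearly to $[0,1]^n$ and integrate Fa\`a di Bruno's formula. For smooth $\Phi$ this gives
\begin{equation}\label{fdb}
|\nabla_I\Phi(g)|\le\sum_{P}\sup|\Phi^{(\#P)}|\prod_{B\in P}\max|\nabla_Bg|.
\end{equation}
The sum is over partitions of $I$, and the supremum is over the convex hull of the range of $g$. In our case $|\nabla_{\{i\}}g|\le c_0w_i$, and $|\nabla_Bg|\le q[\ell_j]_{\#B}\prod_Bw_i$ if $\#B\ge2$.

Let $n\ge2$ and suppose that $\sup_j[\ell_j]_k<\infty$ for $k<n$. Apply \eqref{fdb} with $\Phi=\exp$, using $g\le0$ and \eqref{prod}. We obtain $|\nabla_I\mathbf Ee^g|\le C\prod_I|\sigma_i|$ if $\#I<n$, and the same bound with $q[\ell_j]_n+C$ in place of $C$ if $\#I=n$. The function $\mathbf Ee^g$ takes values in $[e^{-c_0s},1]$, where $s=\sum|\sigma_i|$. A second application of \eqref{fdb}, with $\Phi=\log$, yields
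\[
|\nabla_{\sigma_1}\cdots\nabla_{\sigma_n}\ell_{j+1}(\mu)|\le e^{nc_0s}\big(q[\ell_j]_n+C\big)|\sigma_1|\cdots|\sigma_n|.
\]
Splitting each $\sigma_i$ into many equal parts and telescoping removes the exponential factor. Thus $[\ell_{j+1}]_n\le q[\ell_j]_n+C$. Since $q<1$, we get $\sup_j[\ell_j]_n<\infty$, and so $[\ell]_n<\infty$.

\textbf{Step 3: The expansion.} If $[f]_1,[f]_2<\infty$, then $\partial_\sigma f=\lim_{s\downarrow0}s^{-1}\nabla_{s\sigma}f$ exists and is additive and positively homogeneous in $\sigma\in\cM_0$. Moreover,
\begin{equation}\label{dir}
|\nabla_\sigma f-\partial_\sigma f|\le[f]_2|\sigma|^2,\qquad[\partial_\sigma f]_n\le[f]_{n+1}|\sigma|.
\end{equation}
This applies to $\ell$, and then to $\ell'$. Let $\phi(t)<1$ be the mean of $e^{-R_\rho\eta_1U_t}$ for the input $\delta_0$. By (B3) and \eqref{rec}, $\nabla_{\delta_0/k}\ell(\mu)\le\mathbf E[\phi(t)^{1/k}-1]$. Hence $\ell'(\mu)\le\mathbf E\log\phi(t)<0$.

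Let $\sigma_k$ be probability measures whose supports shrink to $\{0\}$, and let $s>0$. We claim that $f(\mu+s\sigma_k)\to f(\mu+s\delta_0)$ for $f\in\{\ell,\ell'\}$. Only $\alpha<1$ needs proof. By Skorokhod's theorem, we may assume that the pairs $(U,Z)$ with inputs $s\sigma_k$ converge locally uniformly to the pair with input $s\delta_0$. For each $t>0$, the densities of the states then converge pointwise, and their masses converge by (B4). By Scheff\'e's lemma the states converge in total variation. Since $\ell$ is Lipschitz, \eqref{rec} and dominated convergence prove the claim for $\ell$. It follows for $\ell'$, which is a uniform limit of difference quotients of $\ell$.

Let $\omega_\mu(a)$ be the supremum of $|\partial_\sigma f(\mu)-f'(\mu)|$ over probability measures $\sigma\in\cM_0$ carried by $[0,a]$. By \eqref{dir} and the claim, $\limsup_{a\to0}\omega_\mu(a)\le2[f]_2s$ for every $s>0$. Also, $\omega_\mu(a)$ is Lipschitz in $\mu$, uniformly in $a$. So it tends to zero uniformly on compact sets. For signed $\sigma$ we have
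\[
f(\mu+\sigma)-f(\mu)=\nabla_{\sigma^+}f(\mu)-\nabla_{\sigma^-}f(\mu+\sigma)=\partial_{\sigma^+}f(\mu)-\partial_{\sigma^-}f(\mu)+O(|\sigma|^2).
\]
Splitting $\sigma^\pm$ at $a$ proves \eqref{taylor}.

\textbf{Step 4: The control process.} Return to the market state. Take a uniform partition $(t_k)$ of $[0,T]$ with mesh tending to zero, and put $\sigma_k=\mu_{t_{k+1}}-\mu_{t_k}$. By Lemma~\ref{paths}(c,d), $\max_k|\sigma_k|\to0$ and $\sum_k|\sigma_k|^2$ is bounded in probability. For fixed $a>0$ we have $\sum_k|\sigma_k|_a^2\to0$, because by \eqref{state} the restriction of $\mu_t$ to $(a,\infty)$ is continuous and of finite variation in $t$. Hence \eqref{taylor} and \eqref{mass} give
\[
f(\mu_{t_{k+1}})-f(\mu_{t_k})=f'(\mu_{t_k})(A_{t_{k+1}}-A_{t_k})+r_k,\qquad\sum_kr_k^2\to0\text{ in probability}.
\]
This identifies the quadratic variation. It also gives $\langle\log F,M\rangle=\int\nu\ell'(\mu_t)\,dU_t$, which identifies $Z^F/F$.

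Finally, $\hat\Xi\ge\eta_0$ since $\ell\le\ell_0$. By (B2) and $\tilde\kappa>0$, we have $\E^\Q[U_{t+s}-U_t\mid\cF_t]\le Cs^\alpha\mu_t[0,1]$ for $s\le1$. Jensen's inequality in \eqref{Ffacts} then gives $\hat\Xi_t\le C(1+\mu_t[0,1])^{1/\alpha}$.
\end{proof}

\section{Estimating the State from Discrete Prices}\label{sec:est}

Set $b=\Delta^{1/(2h+1)}$ if $h>0$, and $b=\Delta$ otherwise. We use two estimators of the state, both constant on each period.

The \emph{realised variance estimator} $\tilde\mu_t$ is defined at a grid date $t$ as follows. Divide $(-\infty,t]$ into blocks of $\lceil b/\Delta\rceil$ periods, starting from $t$. Let $\tilde U$ be linear on each block, with increment equal to the sum of the squared increments of $x$ over its periods. Periods before time $0$ contribute $Y_0\Delta$. Then $\tilde\mu_t$ is given by \eqref{state} with $\tilde U$ in place of $U$, and with the last slope of $\tilde U$ in place of $Y_t$.

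The \emph{posterior mean} is $\check\mu_t=\E[\mu_{\fl t}\mid\cO_t]$. Both estimators take values in $\cM$.

\begin{proposition}\label{rate}
If $h>0$ and $\bar\mu\in\{\tilde\mu,\check\mu\}$, then $\|\,|\mu_t-\bar\mu_t|\,\|_p\le C_t\sqrt b$, and $\|\,|\mu_t-\bar\mu_t|_a\|_p=O(\sqrt\Delta)$ for fixed $t$ and $a>0$. If $h\le0$, then $\|\,|\mu_t-\tilde\mu_t|\,\|_p\le C_t\Delta^{\gamma}$ for every $\gamma<\alpha$.
\end{proposition}

\begin{proof}
By Lemma~\ref{paths}(c,d) we may assume that $t$ is a grid date. By Jensen's inequality, $|\check\mu_t-\tilde\mu_t|\le\E[|\mu_t-\tilde\mu_t|\mid\cO_t]$, and likewise for $|\cdot|_a$. So it suffices to treat $\tilde\mu$. Over a union of periods in $[0,t]$, the sum of squared increments of $x$ differs from the increment of $U$ by $2\int y\,dx$. We bound this integral by the Burkholder--Davis--Gundy (BDG) inequality and Lemma~\ref{paths}.

If $h>0$, its $L^p$-norm over an interval of length $w$ is at most $C_t\sqrt{\Delta w}$. On each block, the slope of $\tilde U$ therefore differs from $Y$ by at most $C_t(b^h+\sqrt{\Delta/b})=2C_tb^h$ in $L^p$. This settles $\alpha=1$. For $\alpha<1$ we obtain $\|D(w)\|_p\le C_t\min\{wb^h,\sqrt{\Delta w}\}$, and \eqref{key} gives both claims because $\frac12<\alpha<1$.

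If $h\le0$, take $\gamma'\in(\alpha,2\alpha)$. Lemma~\ref{paths}(a) gives $\|\sup_{u\le t}|y_u|\|_p\le C_t\Delta^{\gamma'/2}$, and hence $\|D(w)\|_p\le C_t\min\{w^{\gamma'},(\Delta w)^{\gamma'/2}\}$. Now \eqref{key} gives the bound $C_t\Delta^{\gamma'-\alpha}$.
\end{proof}

For the rest of the section let $h>0$, so that $\Delta=b^{2\alpha}=o(b)$. Define
\[
\varepsilon_t=b^{-1/2}\big(A_{\fl t}-\E[A_{\fl t}\mid\cO_t]\big).
\]
By \eqref{mass} and Proposition~\ref{rate}, $\|\varepsilon_t\|_p\le C_t$. The same two results and \eqref{taylor} give
\begin{equation}\label{onedim}
f(\mu_t)-f(\check\mu_t)=\sqrt b\,\big(f'(\mu_t)\varepsilon_t+o_{\mathbb P}(1)\big),\qquad f\in\{\pi,\log\xi\}.
\end{equation}
So only the scalar error $\varepsilon_t$ reaches the controls at leading order.

Let $\cS_t=\sigma(S_u:u\le t)$, up to null sets. The processes $U,M,N,\mu$ and $\hat\Gamma$ are $(\cS_t)$-adapted. Since $S$ is continuous, every bounded $\cS_t$-measurable variable is the $L^p$-limit of uniformly bounded $\cS_{t'}$-measurable variables as $t'\uparrow t$, and of uniformly bounded $\cO_t$-measurable variables as $\Delta\to0$.

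\begin{theorem}\label{filter}
Let $h>0$, $t>0$ and $Q(v)=\nu^2v\lambda(v)$. For every bounded $\cS_t$-measurable $V$,
\[
\lim_{\Delta\to0}\E[V\varepsilon_t^2]=\E[VQ(Y_t)].
\]
\end{theorem}

The function $Q$ is the value of a deterministic control problem. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{LQ}
For $v>0$ and $T\in(0,\infty]$ let
\[
Q_T(v)=\inf_{k}\big\{\nu^2\bar\rho^2v\,\|1-K*k\|^2+2v^2\|k\|^2\big\},
\]
with norms in $L^2(0,T)$. Then $Q_T\uparrow Q_\infty=Q$ as $T\to\infty$. For $T<\infty$ and $K^*\phi(a)=\int_a^TK(u-a)\phi(u)\,du$,
\[
Q_T(v)=\sup_{0\ne\phi\in C[0,T]}\frac{\nu^2\bar\rho^2v\,(\int_0^T\phi)^2}{\|\phi\|^2+\frac{\nu^2\bar\rho^2}{2v}\|K^*\phi\|^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{filter}]
We show that $\limsup\E[\varepsilon_t^2]\le\E[Q(Y_t)]$, and that $\liminf\E[V\varepsilon_t^2]\ge\E[VQ(Y_t)]$ for $0\le V\le1$. Applying the second bound to $V$ and $1-V$ then proves the theorem. In the formulas that depend on $\Delta$, we write $t$ for $\fl t$.

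\textbf{Step 1: Upper bound.} Fix $k$ such that $k$ and $w=1-K*k$ lie in $L^2(0,\infty)$. On $[0,t]$ put $k_b(u)=b^{-\alpha}k((t-u)/b)$ and $w_b(u)=w((t-u)/b)$. By the stochastic Fubini theorem,
\[
A_t=\int_0^tk_b\,(Y-Y_0)\,du+\int_0^tw_b\,dA.
\]
Let $\bar k_b,\bar w_b$ be the averages of $k_b,w_b$ over periods. The variable
\[
A^k=\int_0^t\bar k_b\,\big((Y-Y_0)\,du+2y\,dx\big)+\nu\rho\int_0^t\bar w_b\,dx
\]
is affine in the returns and their squares, so it is $\cO_t$-measurable. We claim that, in every $L^p$,
\begin{equation}\label{linerr}
A_t-A^k=\nu\int_0^tw_b\,d(M-\rho N)-2\int_0^t\bar k_b\,y\,dN+o(\sqrt b).
\end{equation}
Indeed, $g=k_b-\bar k_b$ has mean zero on each period, so its primitive has norm at most $\Delta\|g\|$. By Plancherel's theorem and H\"older's inequality, its fractional integral of order $\alpha$ has norm at most $\Delta^\alpha\|g\|\le C(\Delta/b)^\alpha\sqrt b$. By Fubini and Lemma~\ref{paths}(b), $\int g(Y-Y_0)\,du=o(\sqrt b)$. Next, $\|w_b-\bar w_b\|=o(\sqrt b)$ because $\Delta/b\to0$. The remaining finite variation terms are bounded in $L^p$ by $Cb\int_0^{t/b}(|w|+|k|)$, which is $o(\sqrt b)$ since $w,k\in L^2$. This proves \eqref{linerr}.

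The martingale $M-\rho N$ is orthogonal to $N$ and has bracket $\bar\rho^2U$. Let $V$ be bounded and $\cS_{t'}$-measurable with $t'<t$. The parts of the integrals over $[0,t']$ are $o(\sqrt b)$, and for $\fl u\ge t'$ we have $\E[Vy_u^2Y_u]=(u-\fl u)\E[VY_u^2]+o(\Delta)$. It\^o's isometry gives
\[
b^{-1}\E[V(A_t-A^k)^2]\to\E\big[V\big(\nu^2\bar\rho^2Y_t\|w\|^2+2Y_t^2\|k\|^2\big)\big].
\]
Since $b^{-1/2}(A_t-A^k)$ is bounded in $L^4$, this extends to bounded $\cS_t$-measurable $V$.

Given $k_1,\dots,k_n$, partition the sample space according to which $k_j$ minimises the last bracket. Approximate this partition by an $\cO_t$-measurable one, and use $A^{k_j}$ on the $j$th cell. Then $\limsup\E[\varepsilon_t^2]$ is at most the expectation of the minimum. Letting $(k_j,w_j)$ run through a dense sequence and using Lemma~\ref{LQ} proves the upper bound.

\textbf{Step 2: A local model.} For the lower bound we may take $V$ to be $\cS_{t'}$-measurable with $t'<t$. The claim depends only on the law of the model. We may thus assume that $dM=\sqrt Y\,dB$ and $dN=\sqrt Y(\rho\,dB+\bar\rho\,dB^\perp)$ for Brownian motions $B,B^\perp$, with $B^\perp$ independent of $(M,B)$, and include $B,B^\perp$ in the filtration.

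Fix $T<\infty$ and $c\in(0,1)$. Let $n$ be the integer part of $Tb/\Delta$, and set $s=t-n\Delta$, $t_i=s+i\Delta$ and $v=Y_s$. Write $\Delta_i$ for increments over $I_i=[t_i,t_{i+1}]$, $0\le i<n$. In $L^2$,
\[
A_t-A_s=\nu\sqrt{vb}\,G+o(\sqrt b),\qquad G=b^{-1/2}(B_t-B_s).
\]
Revealing $\cF_s$ can only reduce the error. It therefore suffices to bound from below the error in estimating $G$ from $\cF_s$ and $(\Delta_ix)_{i<n}$, with weight $V\nu^2v$.

Put $\bar Y_i=Y_0+\int_0^sK(t_i-u)\,dA_u$ and $\Omega_\Delta=\{c\le\bar Y_i\le1/c\text{ for all }i\}\in\cF_s$. We have $\bar Y_0=v$ and $\|\bar Y_i-v\|_p\le Cb^h$ for every $p$. By a union bound, $\max_i|\bar Y_i-Y_t|\to0$ in probability. On $\Omega_\Delta$ define
\[
K_{ij}=\frac1\Delta\int_{I_j}K(t_i-u)\,du,\qquad\vartheta_i=\frac{\nu}{2\sqrt v}\sum_{j<i}K_{ij}\Delta_jB,\qquad\varsigma_i=\sqrt{\bar Y_i}\,e^{\vartheta_i}.
\]
The $L^2$-distance between $K$ and its period averages is $O(\Delta^h)$. By Lemma~\ref{paths}(b), for $u\in I_i$ both $Y_u$ and $\varsigma_i^2$ equal $\bar Y_i+2v\vartheta_i+O(\Delta^h+b^{2h}+b^\alpha)$ in every $L^p$ on $\Omega_\Delta$. Since $1/\varsigma_i$ is bounded in every $L^p$,
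\begin{equation}\label{close}
\max_i\sup_{u\in I_i}\big\|1_{\Omega_\Delta}(\sqrt{Y_u}-\varsigma_i)\big\|_p=o(b^h).
\end{equation}

We replace $\Delta_ix$ by $\varsigma_i(\rho\Delta_iB+\bar\rho\Delta_iB^\perp)$. Given $\cF_s$, $M$ and $B$, each of the two families consists of independent Gaussian variables. The squared Hellinger distance between $\mathcal N(m_1,s_1^2)$ and $\mathcal N(m_2,s_2^2)$ is at most $C((m_1-m_2)^2+(s_1-s_2)^2)/s_2^2$. For the two families it is therefore at most
\[
C\sum_{i<n}\frac1{\varsigma_i^2\Delta}\Big((\Delta_iU)^2+\Big(\int_{I_i}(\sqrt Y-\varsigma_i)\,dB\Big)^2+\int_{I_i}(\sqrt Y-\varsigma_i)^2du\Big).
\]
By \eqref{close} and $nb^{2h}\le T$, its expectation on $\Omega_\Delta$ tends to zero. So on $\Omega_\Delta$, the joint laws of $\cF_s$, $G$ and the data in the two models differ by $o(1)$ in total variation. Now truncate $G$ and its estimator at a high level. This does not increase their distance, and $G$ is Gaussian with variance at most $T$. Hence it suffices to prove the lower bound for bounded estimators in the new model.

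\textbf{Step 3: The van Trees bound.} Condition on $\cF_s$ and work on $\Omega_\Delta$. The variables
\[
\epsilon_i=\Delta^{-1/2}(\rho\Delta_iB+\bar\rho\Delta_iB^\perp),\qquad\chi_i=\Delta^{-1/2}(\bar\rho\Delta_iB-\rho\Delta_iB^\perp)
\]
are independent standard normal, and $\Delta_iB=\sqrt\Delta(\rho\epsilon_i+\bar\rho\chi_i)$. The data are equivalent to $z_i=e^{\vartheta_i}\epsilon_i$. The map $(\epsilon,\chi)\mapsto(z,\chi)$ is triangular, so $(z,\chi)$ has density proportional to $\exp(-\sum_i(\vartheta_i+\frac12\epsilon_i^2+\frac12\chi_i^2))$.

Fix $0\ne\phi\in C[0,T]$. Let a dot denote the derivative, at fixed $z$, in the direction $\dot\chi_i=\sqrt{\Delta/b}\,\phi((t-t_i)/b)$. Then
\[
\dot\epsilon_i=-\epsilon_i\dot\vartheta_i,\qquad\dot\vartheta_i=\frac{\nu\sqrt\Delta}{2\sqrt v}\sum_{j<i}K_{ij}\big(\bar\rho\dot\chi_j-\rho\epsilon_j\dot\vartheta_j\big),
\]
and $\dot\vartheta_i$ is a polynomial in $(\epsilon_j)_{j<i}$. The terms containing $\epsilon_j$ are orthogonal, and their contribution has $L^2$-norm at most $Cb^h\max_j\|\dot\vartheta_j\|_2$. Hence, uniformly in $i$ and $v$,
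\[
\dot\vartheta_i=\frac{\nu\bar\rho}{2\sqrt v}\,b^h\,(K^*\phi)\big((t-t_i)/b\big)+o(b^h)\quad\text{in }L^2.
\]
The derivative of the log-density is $-\Sigma$, where $\Sigma=\sum_i\big(\chi_i\dot\chi_i-\dot\vartheta_i(\epsilon_i^2-1)\big)$. For bounded $g$, integration by parts in $\chi$ gives
\[
\E[\Sigma\,(G-g(z))]=\E[\dot G]=\bar\rho\sqrt{\Delta/b}\sum_i\dot\chi_i\to\bar\rho\int_0^T\phi.
\]
Moreover, since $b^{2h+1}=\Delta$,
\[
\E[\Sigma^2]=\sum_i\big(\dot\chi_i^2+2\E[\dot\vartheta_i^2]\big)=\|\phi\|^2+\frac{\nu^2\bar\rho^2}{2v}\|K^*\phi\|^2+o(1).
\]
By the Cauchy--Schwarz inequality, $\nu^2v\,\E[(G-g(z))^2]$ is at least the quotient in Lemma~\ref{LQ}, up to an error $o(1)$ that is uniform in $g$ and on $\Omega_\Delta$. Take the maximum over finitely many $\phi$, multiply by $V1_{\Omega_\Delta}$ and integrate. Exhausting a dense set of $\phi$ gives
\[
\liminf\E[V\varepsilon_t^2]\ge\E[VQ_T(Y_t);\,c<Y_t<1/c].
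\]
Now let $c\to0$ and $T\to\infty$.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

If $J_\Delta\to J_*$, then $\cL(\Delta)\sim(J_\Delta-J_*)/((R-1)J_*)$. By Theorem~\ref{reg}, part (i) is therefore equivalent to
\begin{equation}\label{target}
\frac{J_\Delta-J_*}{b}\to\mathcal I:=\frac{R(R-1)}2\int_0^\infty\E\Big[\hat\Gamma_t\big(Y_t\,\pi'(\mu_t)^2+\hat\Xi_t\,(\log\xi)'(\mu_t)^2\big)Q(Y_t)\Big]dt,
\end{equation}
with $0<\mathcal I<\infty$. Positivity follows from $\ell'<0$. Finiteness follows from Lemma~\ref{weight} below, since the other factors have moments of polynomial growth.

\subsection{The Cost of Deviating}

Let $\varphi(z)=e^{(1-R)z}+(R-1)e^z-R$. This function is convex, and $\varphi(z)\sim\frac12R(R-1)z^2$ at zero. For an admissible strategy put
\[
d\cR=\tfrac12R(R-1)(\Pi-\hat\Pi)^2dU+\hat\Xi\,\varphi\big(\log(\Xi/\hat\Xi)\big)\,dt,\qquad\cR_0=0.
\]
The following is a quantitative form of the martingale optimality principle.

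\begin{proposition}\label{identity}
Suppose that $c^{1-R}$ is a.s.\ locally integrable. Then, for every stopping time $\tau$,
\[
\E\int_0^\tau e^{-\delta t}c_t^{1-R}dt\le J_*+\E\int_0^\tau\Gamma\,d\cR,\qquad\text{and}\qquad J\ge J_*+\E\int_0^\infty\Gamma\,d\cR.
\]
\end{proposition}

\begin{proof}
By It\^o's formula, \eqref{Ffacts} and $R-R_\rho=\rho^2(R-1)$, the process $\Gamma+\int e^{-\delta t}c^{1-R}dt-\int\Gamma\,d\cR$ is a local martingale starting at $J_*$. Localisation gives the first bound. It gives the second once we show that
\[
J_\tau:=\E\Big[\int_\tau^\infty e^{-\delta t}c_t^{1-R}dt\Bigm|\cF_\tau\Big]\ge\Gamma_\tau
\]
for bounded $\tau$. This is the duality argument of \cite[Thm.~4.1]{AGHH} in conditional form. Let $\zeta=\hat\Gamma/\hat X=e^{-\delta t}\hat c^{-R}$. By It\^o's formula, $\zeta X+\int\zeta c\,dt$ is a non-negative local martingale, so $\E[\int_\tau^\infty\zeta c\,dt\mid\cF_\tau]\le\zeta_\tau X_\tau$. Equality holds for the optimal strategy, because $\E\int_0^\infty\zeta\hat c\,dt=J_*$. Since $\zeta\hat c=(e^{-\delta t}c^{1-R})^{1/R}(\zeta c)^{1-1/R}$, H\"older's inequality gives $\hat\Gamma_\tau\le J_\tau^{1/R}(\zeta_\tau X_\tau)^{1-1/R}$. This rearranges to $J_\tau\ge\Gamma_\tau$.
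\end{proof}

\begin{lemma}\label{weight}
There are $p>1$ and $c>0$ such that $\|\sup_{n\le t\le n+1}\hat\Gamma_t\|_p\le Ce^{-cn}$ for all $n\ge0$.
\end{lemma}

\begin{proof}
We have $\hat\Gamma=J_*e^{-\int\hat\Xi\,dt}\mathcal E(\hat N)$ with $d\hat N=(1-R)\hat\Pi\,dN+\frac R{R_\rho}\nu\ell'(\mu)\,dM$. By Theorem~\ref{reg},
\[
d\langle\hat N\rangle\le C\,dU,\qquad\nu\,d\langle\hat N,M\rangle=\big(\kappa-\tilde\kappa+\nu^2\ell'(\mu)\big)dU\le(\kappa-\tilde\kappa)\,dU.
\]
For $\epsilon\in(0,1)$ and $p'\in(1,2)$, the process $\mathcal E(\hat N)^{p'}e^{\epsilon(\nu M-\kappa U)}$ therefore has relative drift at most $(C(p'-1)-\epsilon\tilde\kappa+\frac12\epsilon^2\nu^2)\,dU$. It is a supermartingale if $\epsilon$ is small and $p'$ is then close to $1$. By \eqref{mass} and the maximal inequality, $\|\sup_{t\le n+1}\mathcal E(\hat N)_t\|_p\le C_\epsilon e^{C\epsilon n}$ for $p<p'$. Choose $C\epsilon<\eta_0$ and use $\hat\Xi\ge\eta_0$.
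\end{proof}

For a $\Delta$-strategy, let $\Pi^\circ_t$ and $\Xi^\circ_t$ be the fractions obtained by valuing the stock at $S_te^{-y_t}=S_{\fl t}e^{r(t-\fl t)}$. They are $\cO_t$-measurable, and
\begin{equation}\label{drift}
\frac{\Pi_t}{1-\Pi_t}=e^{y_t}\frac{\Pi^\circ_t}{1-\Pi^\circ_t},\qquad|\Pi_t-\Pi^\circ_t|\le|y_t|,\qquad e^{-|y_t|}\Xi^\circ_t\le\Xi_t\le e^{|y_t|}\Xi^\circ_t.
\end{equation}
We also use
\begin{equation}\label{ratio}
d\log(X/\hat X)=(\hat\Xi-\Xi)\,dt+(\Pi-\hat\Pi)\big(dN+(\Lambda-\tfrac12\Pi-\tfrac12\hat\Pi)\,dU\big).
\end{equation}

\subsection{The Upper Bounds}\label{sec:upper}

Let $\bar\mu=\tilde\mu$ or, if $h>0$, $\bar\mu=\check\mu$. The \emph{plug-in strategy} divides initial wealth between two accounts.
\begin{itemize}
\item A reserve of size $\Delta$ is held in cash and pays consumption $\Delta\eta_0e^{(r-\eta_0)t}$.
\item The main account starts with $1-\Delta$. At each grid date it puts the fraction $\pi(\bar\mu_t)$ into the stock. With $X$ denoting its wealth, it pays consumption $X_{\fl t}e^{r(t-\fl t)}\min\{\xi(\bar\mu_t),\Delta^{-1/2}\}$.
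\end{itemize}
By Assumption~\ref{ass} and Theorem~\ref{reg}, $\pi$ takes values in a compact subset of $(0,1)$. So this is a $\Delta$-strategy for small $\Delta$. In this subsection $X,\Pi,\Xi,\Gamma,\cR$ refer to the main account, rescaled to unit initial wealth.

Put $e_t=|\mu_t-\bar\mu_t|+|y_t|+\sqrt\Delta\,\hat\Xi_t$. The functions $\pi$ and $\log\xi$ are Lipschitz. By \eqref{drift}, there is $\epsilon_0>0$ such that, on $\{e_t\le\epsilon_0\}$, the cap $\Delta^{-1/2}$ is inactive and
\begin{equation}\label{err}
\begin{gathered}
|\Pi_t-\pi(\bar\mu_t)|+|\log\Xi_t-\log\xi(\bar\mu_t)|\le C(|y_t|+\Delta\hat\Xi_t),\\
|\Pi_t-\hat\Pi_t|+|\log(\Xi_t/\hat\Xi_t)|\le Ce_t.
\end{gathered}
\end{equation}
Apply Proposition~\ref{rate} with large $p$ and a union bound at the grid dates, and Lemma~\ref{paths}(a,c) between them. This gives
\begin{equation}\label{supe}
\Big\|\sup_{u\le t}e_u\Big\|_p\le C_t\Delta^\gamma
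\end{equation}
for some $\gamma>0$ independent of $p$, and for every $\gamma<\alpha$ if $h\le0$.

Let $T_\Delta=(\log\Delta)^2$ and
\[
\tau=T_\Delta\wedge\inf\{t:e_t>\epsilon_0\text{ or }|\log(X_t/\hat X_t)|>1\}.
\]
By \eqref{ratio}, \eqref{err}, \eqref{supe} and the BDG inequality, $\|\sup_{t\le\tau}|\log(X_t/\hat X_t)|\|_p\le C_{T_\Delta}\Delta^\gamma$. By Markov's inequality, $\mathbb P(\tau<T_\Delta)$ decays faster than any power of $\Delta$, and so does $\E[e^{-\eta_0\tau}]$. Count only the consumption from the main account before $\tau$, and only that from the reserve after $\tau$. Proposition~\ref{identity} then bounds the cost of the plug-in strategy by
\[
(1-\Delta)^{1-R}\Big(J_*+\E\int_0^\tau\Gamma\,d\cR\Big)+\Delta^{1-R}\eta_0^{-R}\,\E[e^{-\eta_0\tau}]=(1+O(\Delta))\Big(J_*+\E\int_0^\tau\Gamma\,d\cR\Big).
\]
Before $\tau$ we have $\Gamma\,d\cR\le C\hat\Gamma e^2(dU+\hat\Xi\,dt)$.

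If $h\le0$, split the integral into unit intervals. H\"older's inequality, Lemma~\ref{weight} and \eqref{supe} give $\E\int_0^\tau\Gamma\,d\cR\le C\Delta^{2\gamma}$ for every $\gamma<\alpha$. This is the upper bound in (ii).

If $h>0$, the density of $b^{-1}1_{\{t<\tau\}}\Gamma\,d\cR$ is at most $C\hat\Gamma_t(Y_t+\hat\Xi_t)e_t^2/b$. By Proposition~\ref{rate} and Lemma~\ref{weight}, this is bounded by $C_te^{-ct}$ in $L^p$ for some $p>1$. So the loss is $O(b)$ for both estimators. For $\bar\mu=\check\mu$, we have $\Gamma_t/\hat\Gamma_t\to1$ in probability, and by \eqref{onedim} and \eqref{err} the density equals
\[
\tfrac12R(R-1)\,\hat\Gamma_t\big(Y_t\,\pi'(\mu_t)^2+\hat\Xi_t\,(\log\xi)'(\mu_t)^2\big)\varepsilon_t^2+o_{\mathbb P}(1).
\]
Since $\varepsilon_t$ is bounded in every $L^p$, Theorem~\ref{filter} extends to this weight. Uniform integrability and dominated convergence in $t$ give $b^{-1}\E\int_0^\tau\Gamma\,d\cR\to\mathcal I$. As $\Delta=o(b)$, this is the upper bound in \eqref{target}.

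\subsection{The Lower Bounds}

Take $\Delta$-strategies with $J\le J_\Delta+\Delta^2$. By the upper bounds and Proposition~\ref{identity}, $\E\int_0^\infty\Gamma\,d\cR\to0$. We first show that
\begin{equation}\label{ucp}
\Gamma\to\hat\Gamma\quad\text{locally uniformly in probability}.
\end{equation}
Fix $T$ and let $\tau=T\wedge\inf\{t:|\log(X_t/\hat X_t)|\ge1\}$. On $[0,\tau]$ we have $\Gamma\ge e^{1-R}\min_{[0,T]}\hat\Gamma>0$, so $\cR_\tau\to0$ in probability. For every $\epsilon>0$ we have $|e^z-1|\le\epsilon+C_\epsilon\varphi(z)$. Thus $\int_0^\tau(\Pi-\hat\Pi)^2dU$ and $\int_0^\tau|\Xi-\hat\Xi|\,dt$ tend to zero in probability. By \eqref{ratio}, so does $\sup_{[0,\tau]}|\log(X/\hat X)|$, and \eqref{ucp} follows.

\medskip\noindent\textbf{The case $h>0$.} Fix $t>0$. By \eqref{onedim} and \eqref{drift}, each of $b^{-1/2}(\Pi_t-\hat\Pi_t)$ and $b^{-1/2}\log(\Xi_t/\hat\Xi_t)$ has the form
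\[
g_\Delta-f'(\mu_t)\varepsilon_t+o_{\mathbb P}(1),
\]
where $g_\Delta$ is $\cO_t$-measurable and $f=\pi$ or $f=\log\xi$, respectively. For each $n$, uniformly in $z$,
\[
b^{-1}\varphi(\sqrt b\,z)\ge(1-o(1))\tfrac12R(R-1)(z^2\wedge n^2).
\]
Apply Lemma~\ref{orth} with the weights $\Gamma_tY_t$ and $\Gamma_t\hat\Xi_t$, which converge by \eqref{ucp}. Proposition~\ref{identity} and Fatou's lemma in $t$ give $\liminf(J-J_*)/b\ge\mathcal I$. This proves (i).

\medskip\noindent\textbf{The case $h\le0$.} Let $n$ be the integer part of $1/\Delta$, and write $\Delta_jU=U_{(j+1)\Delta}-U_{j\Delta}$. We first show that these increments must be uneven. By \eqref{inv}, $A^\circ_t=\int_0^tL(t-u)\,dU_u$ is a continuous semimartingale with martingale part $\nu M$. Let $\phi_k(u)=(1-|u/\Delta-k|)^+$ for $1\le k<n$. Then $\Delta\int\phi_k\,dA^\circ$ is the second difference at $k\Delta$ of
\[
\int_0^tA^\circ_u\,du=\frac1{\Gamma(2-\alpha)}\int_0^t(t-u)^{1-\alpha}dU_u.
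\]
Hence $|\int\phi_k\,dA^\circ|\le C\Delta^{-\alpha}\sum_{j\le k}(1+k-j)^{-1-\alpha}\Delta_jU$. Young's convolution inequality and It\^o's formula give
\[
C\Delta^{-2\alpha}\sum_{j<n}(\Delta_jU)^2\ge\sum_k\Big(\int\phi_k\,dA^\circ\Big)^2=\nu^2\int\sum_k\phi_k^2\,dU+o_{\mathbb P}(1)\ge\frac{\nu^2}2U_1+o_{\mathbb P}(1).
\]
The stochastic integral from It\^o's formula is $o_{\mathbb P}(1)$ because at most two $\phi_k$ overlap and $A^\circ$ is continuous. By \eqref{model}, $U_1>0$ a.s. So there is $c>0$ such that, for small $\Delta$, the event
\[
\Omega'=\Big\{\sum_{j<n}(\Delta_jU)^2\ge c\Delta^{2\alpha},\ \max_{j<n}\Delta_jU\le1\Big\}
\]
has probability at least $\frac12$.

Condition on the whole path of $M$, in $\Omega'$. This fixes $U$ and $\hat\Pi$. Given also $\cO_t$, the variable $y_t$ is Gaussian with variance $\bar\rho^2(U_t-U_{\fl t})$. A Gaussian variable lies at least half a standard deviation from any given point with probability above $\frac12$. Since $\hat\Pi$ stays in a compact subset of $(0,1)$, the first relation in \eqref{drift} shows that, for each $t<n\Delta$,
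\[
(\Pi_t-\hat\Pi_t)^2\ge c'(U_t-U_{\fl t})
\]
with conditional probability at least $\frac12$. Consider the proportion of such $t$ under the measure $(U_t-U_{\fl t})\,dU_t$, whose mass is $\frac12\sum_j(\Delta_jU)^2$. This proportion lies in $[0,1]$ and has conditional mean at least $\frac12$. It is therefore at least $\frac14$ with conditional probability at least $\frac13$.

Thus $\cR_1\ge c''\Delta^{2\alpha}$ with probability at least $\frac16$. By \eqref{ucp}, for small $\Delta$, $\min_{[0,1]}\Gamma$ exceeds a fixed positive constant with probability at least $\frac{11}{12}$. Proposition~\ref{identity} now gives the lower bound in (ii), and Theorem~\ref{main} is proved.\qed

\appendix
\section{Auxiliary Results and Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{paths}]
(a) For small $\epsilon$, \eqref{mass} gives $\mathcal E(\epsilon\nu M)_t\ge\exp(\frac12\epsilon\kappa U_t-\epsilon C(1+t))$. Hence $\|U_t\|_p\le C_t$, and the same holds for $\sup_{[0,t]}|A|$. By \eqref{model}, the claim for $U$ follows for $\gamma\le\alpha$. The martingales $M$ and $N$ are Brownian motions run with the clock $U$. So if the claim holds for $U$ with exponent $\gamma$, it holds for $A$ and $x$ with any exponent below $\gamma/2$. Convolution with $K$ then gives it for $U$ with any exponent below $\min\{1,\alpha+\gamma/2\}$. Now iterate.

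(b) The moments of $Y$ are locally bounded by \cite[Lem.~3.1]{ALP}. Dropping the negative drift and using the BDG inequality gives $\sup_{u\le t}\|Y_u\|_p\le C_t(1+\sup_{u\le t}\|Y_u\|_p^{1/2})$ for $p\ge2$, and so $\|Y_t\|_p\le C_t$. The bound on $\int f\,dA$ follows from the BDG and Cauchy--Schwarz inequalities. Applied to the increments of $K$, it gives the bound on $Y_t-Y_s$.

For $\alpha=1$, (c) and (d) follow from (b) and Kolmogorov's criterion. So let $\alpha<1$ and $\epsilon=t-s$, where we may assume $\epsilon\le1$. We use \eqref{key} with $D(w)=U_t-U_{t-w}-U_s+U_{s-w}$.

(c) For $\alpha<\gamma'<\min\{1,2\alpha\}$, $|D(w)|$ is at most $C\min\{w,\epsilon\}^{\gamma'}$ times one plus the $\gamma'$-H\"older norm of $U$. The integral in \eqref{key} then contributes $C\epsilon^{\gamma'-\alpha}$.

(d) We have $D(w)=\int f_w\,dA$, where $f_w$ is a second difference of $u\mapsto u_+^\alpha/\Gamma(1+\alpha)$ with steps $\epsilon$ and $w$. By Plancherel's theorem, and by splitting the integral at $1/\epsilon$ and $1/w$,
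\[
\|f_w\|^2\le C\int_0^\infty\frac{(1\wedge\epsilon\omega)^2(1\wedge w\omega)^2}{\omega^{2+2\alpha}}\,d\omega\le C\epsilon\,w^{2\alpha}\min\{w/\epsilon,\epsilon/w\}^{c}
\]
for some $c>0$. Hence $\int_0^\infty w^{-1-\alpha}\|f_w\|\,dw\le C\sqrt\epsilon$. If $h>0$, conclude by (b) and Minkowski's inequality. For general $h$, taking expectations in \eqref{model} gives a linear equation whose solution satisfies $\frac d{dt}\E[U_t]=\theta+(Y_0-\theta)E_\alpha(-\kappa t^\alpha)$, with $E_\alpha$ the Mittag-Leffler function. This is bounded. Together with $(\int f\,dU)^2\le U_t\int f^2dU$, it gives $\|1_{\{U_t\le n\}}\int_0^tf\,dA\|_2\le C_t(1+\sqrt n)\|f\|$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LQ}]
Let $\beta=\nu^2\bar\rho^2/(2v)$, and regard $K$ as a convolution operator. For $T<\infty$, both expressions for $Q_T(v)$ equal $\nu^2\bar\rho^2v\,\langle1,(I+\beta KK^*)^{-1}1\rangle$. Weak compactness in $L^2$ gives $Q_T\uparrow Q_\infty$. After rescaling time by $\beta^{-1/(2\alpha)}$, it remains to show that $m_0=1/\sin\frac\pi{2\alpha}$, where
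\[
m_\epsilon=\inf\{\|w\|^2+\|k\|^2:\ w+K*k=e^{-\epsilon\,\cdot}\text{ on }(0,\infty)\},\qquad\epsilon\ge0.
\]
Multiplying Laplace transforms by $s/(s+\epsilon)$ is a contraction of $L^2(0,\infty)$, so $m_\epsilon\le m_0$. Weak compactness gives $m_0\le\liminf_{\epsilon\to0}m_\epsilon$. Hence $m_\epsilon\to m_0$.

Let $\epsilon>0$, and let $\Theta$ be the outer function on the right half-plane with $|\Theta(i\omega)|^2=(1+|\omega|^{2\alpha})^{-1}$. The functions $k$ with $k,K*k\in L^2$ are those with Laplace transform $s^\alpha\Theta g$ for some $g$ in the Hardy space $H^2$. The transform of $K*k$ is then $\Theta g$, and the objective equals
\[
\frac1{2\epsilon}-2\operatorname{Re}\big(\Theta(\epsilon)g(\epsilon)\big)+\|g\|_{H^2}^2.
\]
Evaluation at $\epsilon$ has norm $(2\epsilon)^{-1/2}$ on $H^2$, so $m_\epsilon=(1-|\Theta(\epsilon)|^2)/(2\epsilon)$. By Poisson's formula,
\[
-\log|\Theta(\epsilon)|^2=\frac{2\epsilon}\pi\int_0^\infty\frac{\log(1+\omega^{2\alpha})}{\epsilon^2+\omega^2}\,d\omega.
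\]
Since $\alpha>\frac12$, it follows that
\[
m_0=\frac1\pi\int_0^\infty\frac{\log(1+\omega^{2\alpha})}{\omega^2}\,d\omega=\frac{2\alpha}\pi\int_0^\infty\frac{\omega^{2\alpha-2}}{1+\omega^{2\alpha}}\,d\omega=\frac1{\sin\frac\pi{2\alpha}}.\qedhere
\]
\end{proof}

The last lemma says that no observable correction can offset the filtering error.

\begin{lemma}\label{orth}
Let $h>0$ and $t>0$. Let $V$ and $\beta$ be $\cS_t$-measurable, with $\beta$ bounded, and let $0\le V_\Delta\to V$ in probability. If $d_\Delta=g_\Delta-\beta\varepsilon_t+o_{\mathbb P}(1)$ with $g_\Delta$ being $\cO_t$-measurable, then
\[
\sup_n\liminf_{\Delta\to0}\E[V_\Delta(d_\Delta^2\wedge n^2)]\ge\E[V\beta^2Q(Y_t)].
\]
\end{lemma}

\begin{proof}
By truncation we may assume that the weights are uniformly bounded. Since $z^2\wedge n^2$ is bounded and uniformly continuous, we may replace $V_\Delta$ by $V$ and drop the $o_{\mathbb P}(1)$ term. Let $g$ be $g_\Delta$ truncated at $\pm n/2$. Distinguishing whether $|\beta\varepsilon_t|\le n/2$, we find
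\[
(g_\Delta-\beta\varepsilon_t)^2\wedge n^2\ge(g-\beta\varepsilon_t)^2-16\beta^4\varepsilon_t^4/n^2\ge\beta^2\varepsilon_t^2-2\beta g\varepsilon_t-16\beta^4\varepsilon_t^4/n^2.
\]
We have $\E[V\beta g\varepsilon_t]\to0$, because $\E[\varepsilon_t\mid\cO_t]=0$ and $V\beta$ is an $L^2$-limit of $\cO_t$-measurable variables. The last term contributes $O(n^{-2})$. Theorem~\ref{filter} completes the proof.
\end{proof}

\end{document}
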